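# Causal networks from pleiotropic loci: Joint identification of network and genetic architecture with hidden regulators, feedback and measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems genetics uses quantitative trait loci (QTLs) to infer causal networks among phenotypes, although the direct targets of the loci are themselves unknown. We determine when network and genetic architecture are jointly identified in linear models with feedback, unrestricted error dependence, measurement error and unrestricted pleiotropy. The structural equation of a phenotype is identified if and only if its parents, together with any one further variable, can be reached from the loci by disjoint directed paths. The criterion also holds with an unknown number of unmeasured heritable regulators, provided that they satisfy a graphical condition. We prove that such regulators reappear in every faithful model of the same data. We also derive a graphical criterion for distribution equivalence, and an algorithm that is polynomial for bounded in-degree. No locus needs to be specific to one phenotype: without hidden regulators, $O(d+\log N)$ loci with random targets identify a network of $N$ phenotypes and in-degree $d$, up to reversal of its feedback loops.

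## 1. Introduction

Genotypes are randomized at meiosis and precede phenotypes, so a genetic cross is a perturbation experiment. Its weakness is that the targets of the perturbations are not known. A locus associated with a phenotype may act on it directly, through other measured phenotypes, or through a regulator that nobody measured. Chaibub Neto et al. (2010) recognized that the phenotype network and the genetic architecture must therefore be inferred together. They gave a graphical criterion for distribution equivalence in acyclic models with independent errors, and used their method to dissect a QTL hot spot. They left feedback, latent variables and measurement error as open directions.

In this paper we allow all three. Conditional independence among phenotypes then carries no information, and only the matrix of total genetic effects remains. Existing results for confounded networks give sufficient conditions, and typically require loci that are specific to each phenotype [Chen et al. (2024), Zou, Li and Lin (2025), Ni (2026b)]. We give a condition that is necessary and sufficient, one equation at a time.

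The main difficulty comes from unmeasured phenotypes that are themselves heritable, such as the hidden master regulator of a hot spot. Randomization does not remove their influence, and a competing model may use hidden phenotypes of its own, connected in any way. We show that a certain pattern of ranks forces a regulator to exist in every faithful model. Our criterion applies to all networks whose hidden phenotypes are forced in this way, including all networks that have none. We place no graphical restriction on the competing models.

Section 2 describes the model. Section 3 shows when hidden regulators are forced by the data. Section 4 gives the criteria for equivalence and identification. Section 5 presents a reconstruction algorithm, and Section 6 shows that a few highly pleiotropic loci can identify a large network. The Discussion compares these results with earlier work. All proofs are in the Supplement that follows it.

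## 2. Genetic model with hidden phenotypes

In this section we define the model and reduce its identification to a question about vectors. There are $p$ loci with observed genotype codes $\mathbf q$, whose covariance matrix is nonsingular. There are $N$ phenotypes $\mathbf z$, of which $r\ge0$ are hidden and the rest are measured. We assume

$$
\mathbf z=B\mathbf z+\Theta\mathbf q+\boldsymbol\varepsilon,\qquad y_t=z_t+\eta_t\quad\text{for measured }t, \tag{2.1}
$$

where $B$ has zero diagonal and $I-B$ is invertible. The errors $(\boldsymbol\varepsilon,\boldsymbol\eta)$ have finite variances and are independent of $\mathbf q$. Their joint distribution is otherwise arbitrary.

A *variable* is a locus or a phenotype. Loci and measured phenotypes are *observed*. The *network* $G$ is the directed graph on the variables with one arrow for each nonzero entry of $B$ and $\Theta$. It contains the genetic architecture and may have cycles. We write $\mathrm{pa}(t)$ for the parents of $t$, loci included, and $A_t=\mathrm{pa}(t)\cup\{t\}$ for its *family*. Every phenotype is assumed to descend from some locus. Hidden causes that are not heritable are absorbed into the errors.

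The *genetic value* $g_u\in\mathbb R^p$ of a phenotype $u$ is row $u$ of $(I-B)^{-1}\Theta$. The genetic value of a locus is the corresponding unit vector. For a set $X$ of variables, $\langle X\rangle$ denotes the span of their genetic values.

The genetic values of the measured phenotypes form the matrix $\Pi$ of coefficients in the regression of $\mathbf y$ on $\mathbf q$. Thus the data determine $\Pi$. They say nothing more about $(B,\Theta)$, because any model with the same $\Pi$ reproduces their distribution when the whole residual is placed in $\boldsymbol\eta$.

Let $\rho(X)$ be the largest number of vertex-disjoint directed paths that start at loci and end in $X$. A single locus counts as a path. We call $X$ *instrumented* if $\rho(X)=|X|$. A model is *generic* if its nonzero coefficients are algebraically independent over $\mathbb Q$, as they are for almost all coefficient values.

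**Theorem 1 (Path ranks).** *For every set $X$ of variables, $\dim\langle X\rangle\le\rho(X)$, with equality in a generic model* [Mason (1972), Ingleton and Piff (1973)].

**Definition 1 (Faithful models and rivals).** A model is *faithful* if $\dim\langle X\rangle=\rho(X)$ for every $X$. A *rival* of a faithful model is a faithful model with the same $\Pi$ and no more hidden phenotypes.

**Remarks.** (1) Some restriction on competing models is needed, since $B=0$, $\Theta=\Pi$ always fits. Faithfulness excludes models that explain a rank deficiency by a coincidence among coefficients. Result 5 shows that counting parameters serves the same purpose. (2) The units of a hidden phenotype are arbitrary. Rescaling it changes neither $\Pi$ nor faithfulness. (3) The function $\rho$ is computed by maximum flow.

## 3. Detecting hidden regulators

In this section we describe the hidden phenotypes that no faithful model can do without.

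**Definition 2 (Visible sets).** A set $Z$ of variables is *exposed* by sets $X_1,\dots,X_m$, where $m\ge3$, if

1. $\rho(Z\cup X_1\cup\dots\cup X_m)-\rho(Z)=\sum_i\{\rho(Z\cup X_i)-\rho(Z)\}$, and
2. $\rho(Z\cup X)=\rho(X)$ whenever $X$ is the union of all but two of the $X_i$.

The *visible* sets form the smallest collection that contains all sets of observed variables, is closed under unions, and contains every set exposed by visible sets.

The first condition says that the $X_i$ share no genetic information beyond that in $Z$. The second says that they still determine $Z$ after any two of them are discarded.

**Definition 3 (Resolved networks).** A network is *resolved* if, for each hidden phenotype $h$, the set $\{h\}$ is visible and $\{h,u\}$ is instrumented for every other variable $u$.

Every network without hidden phenotypes is resolved. The second requirement says that $h$ is not genetically a copy of another variable. If $h$ has a measured copy, that copy is indistinguishable from a noisy measurement of $h$. The next result gives a simple way to check the first requirement.

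**Result 1.** *Let $Z$ be an instrumented set of $k\ge1$ variables. Let $J$ be a set of $k+2$ phenotypes such that $A_i\cap A_j=Z$ for all distinct $i,j\in J$. If $(\bigcup_{i\in J}A_i)\setminus J$ is instrumented, then $Z$ is exposed by the sets $A_i\setminus Z$, $i\in J$.*

For $Z=\{h\}$ we call such a set $J$ a *triad* for $h$. It consists of three children of $h$, or of $h$ and two children. A network *has triads* if its hidden phenotypes can be ordered so that each has a triad whose families contain no later hidden phenotype. By induction, every hidden phenotype is then visible. The children may have other parents, and hidden phenotypes may regulate each other, respond to measured ones and lie on cycles.

**Result 2 (Hidden regulators are forced).** *Let $Z$ be visible in the network of a faithful model. In every faithful model with the same $\Pi$, whatever its network and number of hidden phenotypes, the space $\langle Z\rangle$ is spanned by genetic values of variables.*

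*In particular, suppose that the first network is resolved. Then for each of its hidden phenotypes $h$, the second model has a separate hidden phenotype whose genetic value is proportional to $g_h$.*

A rival of a model on a resolved network therefore has exactly $r$ hidden phenotypes. There is one way to label and scale them so that all genetic values agree in the two models. We use it from now on.

## 4. Joint identification of network and architecture

In this section we determine what all rivals have in common. Two networks are *distribution equivalent* if every generic model on either one has the same $\Pi$ as some generic model on the other. The *closed family* of a phenotype $t$ is

$$
\bar A_t=\{u:\rho(A_t\cup\{u\})=\rho(A_t)\}.
$$

**Result 3 (Distribution equivalence).** *Let $G$ be resolved. Let $G'$ be any network with the same observed variables and no more hidden phenotypes. The following are equivalent.*

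*(a) Some faithful model on $G$ and some faithful model on $G'$ have the same $\Pi$.*

*(b) $G$ and $G'$ are distribution equivalent.*

*(c) $G$ and $G'$ have equally many hidden phenotypes and, for some labeling of these, the same closed families, counted with multiplicity.*

Closed families thus play the part that skeletons and v-structures play under independent errors.

Let $m_t$ be row $t$ of $M=[\,I-B\mid-\Theta\,]$. We call it the *equation* of $t$. It lists the phenotypes and the loci that act directly on $t$, together with their effects. We say that it is *identified* if every rival has an equation proportional to it.

**Result 4 (Identification).** *In a faithful model on a resolved network, the equation of a phenotype $t$, measured or hidden, is identified if and only if*

$$
\mathrm{pa}(t)\cup\{u\}\ \text{ is instrumented for every variable }u\ne t. \tag{4.1}
$$

When the network is known and all phenotypes are measured, the classical rank condition asks that $\mathrm{pa}(t)$ be instrumented. By Result 4, not knowing the network or the architecture costs exactly one spare path.

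As an illustrative example, let a hidden regulator $H$ create hot spots at $Q_1$ and $Q_2$:

$$
Q_1,Q_2\to H,\quad H\to Y_1,Y_2,Y_3,\quad Q_3,Q_4\to Y_1,\quad Q_5\to Y_2,\quad Q_6\to Y_3,\quad Y_1\to Y_3 .
$$

The set $\{H,Y_1,Y_2\}$ is a triad, the network is resolved, and (4.1) holds for all four phenotypes. Hence $\Pi$ determines that $H$ exists, which loci drive it, and the effect of $Y_1$ on $Y_3$. If we remove $Q_4$, the set $\{H,Y_1,Q_6,Q_3\}$ is no longer instrumented, and the equation of $Y_3$ is no longer identified.

In the five-phenotype example of Chaibub Neto et al. (2010), condition (4.1) fails for every phenotype. The recovery of that network therefore depends on the restrictions placed on the errors.

It remains to decide which phenotype each equation should be solved for. *Reversing* a directed cycle means solving the equation of each of its members for the preceding member. Define the *size* of a model as its number of arrows minus its number of hidden phenotypes. This counts the coefficients that remain after hidden units are fixed.

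**Result 5 (The whole network).** *Consider a faithful model on a resolved network in which (4.1) holds for every phenotype.*

*(a) Every rival is obtained from it by reversing vertex-disjoint directed cycles. If the network is acyclic, the model is its own only rival. If the product of the coefficients around each directed cycle is less than one in absolute value, it is the only rival with that property.*

*(b) Suppose that the model is generic. Among all models with the same $\Pi$, faithful or not, minimize the size, and break ties in favor of fewer hidden phenotypes. Then the true model is a minimizer, and every minimizer is a rival.*

Several factors that all act on the same phenotypes may be visible only as a group. For instance, Result 1 makes the set of all $r$ hidden phenotypes visible when it has $r+2$ suitable common children. The factors need not then be identified individually, but the criterion persists.

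**Result 6 (Pervasive factors).** *Consider a faithful model whose set $\mathcal H$ of hidden phenotypes is visible, and in which $\mathcal H\cup\{u\}$ is instrumented for every observed $u$. Every rival has exactly $r$ hidden phenotypes.*

*Let $t$ be measured, and suppose that $\mathrm{pa}(t)\cup\mathcal H\cup\{u\}$ is instrumented for every $u\neq t$. Then every rival has an equation that is proportional to $m_t$ on the observed variables. When $\mathcal H\subseteq\mathrm{pa}(t)$, this condition is (4.1), and it is also necessary.*

## 5. Reconstruction algorithm

In this section we recover the regulators and the identified equations without searching over graphs. A *circuit* is a minimal set of variables whose genetic values are linearly dependent. It carries one linear dependence, up to scale. The algorithm takes $\Pi$ and an integer $d\ge1$. Initially the *known* variables are the observed ones.

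1. List the circuits of known variables that contain at most $2d$ phenotypes.
2. For each pair $C,C'$ in the list, form $F_1=\langle C\cap C'\rangle$, $F_2=\langle C\setminus C'\rangle$, $F_3=\langle C'\setminus C\rangle$ and $W=F_1\cap F_2\cap F_3$. Check whether $W$ is a line that contains no known genetic value, and whether the sum of the spaces $F_i/W$ is direct. If so, add a known phenotype whose genetic value spans $W$, and return to step 1.
3. When no pair succeeds, output the dependence of each listed circuit whose span contains the genetic value of no other known variable.

**Result 7.** *In any faithful model, each phenotype added in step 2 is a true hidden phenotype, up to scale.*

*Suppose also that the network is resolved and has triads, and that each phenotype has at most $d$ phenotypes among its parents. Then the algorithm finds all hidden phenotypes and outputs exactly the identified equations. It uses $(N+p)^{O(d)}$ arithmetic operations, however many loci act on each phenotype.*

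*For a fixed such model and $n$ independent individuals, run the algorithm on the least squares estimate of $\Pi$, treating tested quantities below $n^{-1/4}$ in absolute value as zero. With probability tending to one it returns the same structure, and the errors in its coefficients are $O_p(n^{-1/2})$.*

When all equations are identified, a bipartite matching assigns them to phenotypes. The matching is unique for acyclic networks.

## 6. Network inference from a few hot spots

In this section we show that (4.1) can hold with far fewer loci than phenotypes. This is the usual situation in an expression study of an experimental cross.

Fix a directed graph on $N\ge2$ phenotypes with in-degree at most $d$, where $d\ge1$ and cycles are allowed. Suppose that its $r$ hidden phenotypes can be ordered so that each lies in three families that are otherwise disjoint and contain no later hidden phenotype. This is no restriction when $r=0$. We now attach loci at random.

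**Result 8.** *Let $0<\delta<1$ and $\kappa=64\{d+\log(2N^4/\delta)\}$, and suppose that*

$$
p\ge\max\{2\kappa,\ 6r\kappa^2/\delta\}.
$$

*Let each locus act directly on each phenotype independently with probability $\kappa/p$. With probability at least $1-\delta$, the resulting network is resolved, has triads and satisfies (4.1) for every phenotype.*

**Remarks.** (1) For fixed $\delta$, it suffices to have $O(d+\log N)$ loci when $r=0$, and $O\{r(d+\log N)^2\}$ loci otherwise. (2) When $r=0$ and $p=\lceil2\kappa\rceil$, each locus acts directly on about half of all phenotypes. (3) The logarithm cannot be avoided. If there are no arrows among phenotypes, (4.1) forces their sets of loci to be distinct, so $p\ge\log_2N$.

## 7. Discussion

We have characterized the joint identification of network and genetic architecture when errors are unrestricted. The characterization covers all linear networks without hidden heritable phenotypes, and all resolved networks with them.

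For a known network, identification by exclusion restrictions goes back to Koopmans, Rubin and Leipnik (1950). Hendrickx, Gevers and Bazanella (2019) give conditions in terms of disjoint paths. When the restrictions are unknown, Hendry, Lu and Mizon (2001) point out that valid overidentifying restrictions do not make a model unique. Davidson (1998) gives sufficient conditions for a minimal cointegrating relation to be structural, and his minimal relations correspond to our circuits. Result 4 states exactly how much overidentification is needed.

Li, Shen and Pan (2023) learn acyclic networks from instruments with unknown targets. Chen et al. (2024) and Zou, Li and Lin (2025) allow confounding. All three require a single-target instrument for every phenotype. The conditions for cyclic networks with invalid instruments reviewed by Ni (2026a) also require more instruments than phenotypes. Ni (2026b) identifies latent acyclic networks when every latent variable has a single-target instrument. None of these results applies in the setting of Result 8. For one exposure and one outcome, (4.1) asks for two valid instruments, an idea used by Silva and Shimizu (2017). Mo and Zhao (2026) and Zou, Li and Lin (2026) avoid valid instruments by using other information, namely the distribution of genetic effects and heteroscedasticity.

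The closest work mathematically is that of Dai et al. (2026). They use transversal matroids to characterize equivalence of cyclic models with arbitrary latent structure and independent non-Gaussian errors. Adams, Hansen and Zhang (2021) give identification conditions in the acyclic case. In those models the independent errors supply a separate source of variation for every variable, hidden or not. Here the only sources are the loci, which may be few and may act anywhere. Dong et al. (2024) locate latent variables from covariance ranks in acyclic models with independent errors. Anandkumar et al. (2013) use graph expansion as a sufficient condition for recovering sparse loadings.

Several ingredients are borrowed. For $r=0$, the combinatorial content of Result 3 is the uniqueness of the maximal presentation of a transversal matroid [Bondy (1972)], and the arrow additions in its proof parallel the moves of Dai et al. (2026). Cycle reversal and the cycle product condition come from Lacerda et al. (2008) and Rothenhäusler et al. (2015). The dimension comparison in Result 5(b) is a standard device, used for example by Asiaee et al. (2026). Three spaces through a common point appear in the extension lemma of Ingleton and Main (1975). What Result 2 adds is that, in a faithful network, the common point must already be one of the variables.

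We do not claim that a network must be resolved to be identifiable. The unrestricted problem contains the uniqueness of low-rank matrix completion, for which we know of no general graphical criterion. Our statistical guarantee is for a fixed model, and Result 8 counts loci rather than individuals. We have also assumed linear effects and observed QTL genotypes.

## Supplement: Proofs

A *relation* is a vector $\ell$, indexed by the variables, such that $\sum_u\ell_ug_u=0$. The $N+p$ genetic values span $\mathbb R^p$, so the relations form a space of dimension $N$. The rows of $M$ are $N$ independent relations. Hence every relation has a unique expansion $\ell=\sum_vc_vm_v$. We say that $\ell$ *uses* $v$ if $c_v\ne0$.

In a faithful model every $g_u$ is nonzero, and $\bar A_t=\{u:g_u\in\langle A_t\rangle\}$. In every model $\langle A_t\rangle=\langle\mathrm{pa}(t)\rangle$.

### S.1. Three lemmas

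**Lemma 1.** *In a faithful model, if a relation supported on $X$ uses $v$, then $\langle A_v\rangle\subseteq\langle X\rangle$.*

*Proof.* Let $M^X$ be $M$ with the columns in $X$ deleted. Its left kernel corresponds to the relations supported on $X$, so it has dimension $|X|-\dim\langle X\rangle$. Thus

$$
\operatorname{rank}M^X=N-|X|+\dim\langle X\rangle .
$$

By Theorem 1 and faithfulness, no small change in the nonzero coefficients can increase this rank.

Suppose that $g_u\notin\langle X\rangle$ for some $u\in\mathrm{pa}(v)$. Choose $\xi\in\mathbb R^p$ orthogonal to $\langle X\rangle$ but not to $g_u$, and put $x_s=g_s\cdot\xi$ for every variable $s$. Then $Mx=0$, $x$ vanishes on $X$, and $x_u\ne0$. Hence the unit vector $e_u$ is not in the row space of $M^X$.

The given relation provides a vector $c$ in the left kernel of $M^X$ with $c_v\ne0$. Hence $e_v$ is not in its column space.

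Adding a nonzero multiple of $e_ve_u^\top$ to $M^X$ therefore increases its rank. This changes only the coefficient of the arrow $u\to v$, a contradiction. So $\langle\mathrm{pa}(v)\rangle\subseteq\langle X\rangle$. ∎

**Lemma 2.** *In a faithful model, let $F_1,\dots,F_m$, where $m\ge3$, be subspaces spanned by genetic values. Let $W$ be a subspace such that*

*(i) the sum of the spaces $(F_i+W)/W$ is direct, and*

*(ii) $W\subseteq\sum_{i\ne j,l}F_i$ for all $j\ne l$.*

*Then $W$ is spanned by genetic values.*

*Proof.* Put $W_i=F_i\cap W$. By (i), if a sum of vectors $f_i\in F_i$ lies in $W$, then each $f_i$ lies in $W$. So (ii) gives

$$
W=\sum_{i\ne j,l}W_i\qquad\text{for all }j\ne l. \tag{S.1}
$$

Define

$$
D=\Big\{w\in W_1\times\dots\times W_m:\sum_iw_i=0\Big\},\qquad D_j=\{w\in D:w_j=0\}.
$$

By (S.1), for $l\neq j$ every vector in $W_j$ is the $j$th component of an element of $D_l$. It follows that $D=D_j+D_l$.

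Choose a basis of each $F_i$ consisting of genetic values. For $f\in F_i$, let $k_i(f)$ be its coordinate vector in this basis, regarded as a vector indexed by all variables. For $w\in D$ the vector $\sum_ik_i(w_i)$ is a relation. Hence

$$
\sum_ik_i(w_i)=\sum_v\phi_v(w)\,m_v \tag{S.2}
$$

for some linear functionals $\phi_v$ on $D$.

Let $\phi_v\ne0$. Since $D=D_j+D_l$, the functional $\phi_v$ vanishes identically on at most one $D_j$. Choose an index $j(v)$ such that it does not vanish identically on $D_j$ for any $j\ne j(v)$. For each such $j$, apply Lemma 1 to (S.2) with some $w\in D_j$ for which $\phi_v(w)\ne0$. This gives $\langle A_v\rangle\subseteq\sum_{i\ne j}F_i$. Intersecting over $j\neq j(v)$ and using (i), we obtain

$$
\langle A_v\rangle\subseteq W+F_{j(v)}. \tag{S.3}
$$

Now fix $w\in D$ and put

$$
a_j=k_j(w_j)-\sum_{v:\ \phi_v\neq0,\ j(v)=j}\phi_v(w)\,m_v .
$$

By (S.2), $\sum_ja_j=0$. By (S.3), $a_j$ is supported on variables whose genetic values lie in $W+F_j$. By (i), a genetic value outside $W$ lies in at most one of the spaces $W+F_j$. So at most one $a_j$ can be nonzero at that variable, and since the sum is zero, none is.

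Thus $a_j$ is supported on variables whose genetic values lie in $W$. Moreover, $\sum_u(a_j)_ug_u=w_j$, because each $m_v$ is a relation. Since $w_j$ can be any vector in $W_j$, the genetic values lying in $W$ span a space containing every $W_j$. By (S.1), they span $W$. ∎

**Lemma 3.** *Let $u\in\bar A_t\setminus A_t$, and let $G^+$ be $G$ with the arrow $u\to t$ added. Every generic model on either network has the same genetic values as some generic model on the other. In particular, the two networks have the same function $\rho$.*

*Proof.* Take a generic model on $G$, with $e$ arrows. Choose $P\subseteq\mathrm{pa}(t)$ whose genetic values form a basis of $\langle A_t\rangle$. There is a unique relation $w$ supported on $P\cup\{u\}$ with $w_u=1$. Its entries are rational functions of the genetic values.

Choose $s$ transcendental over the field generated by the coefficients, and replace $m_t$ by $m_t-sw$. The determinant of the phenotype columns is a polynomial in $s$ that is nonzero at $0$, so it is nonzero at $s$. The new rows are still relations, so the new model has the same genetic values.

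The $e+1$ new coefficients rationally determine $s$, the genetic values and $w$. Hence they rationally determine the old coefficients as well. They are therefore algebraically independent, and the new model is generic on $G^+$. Theorem 1 now shows that $\rho$ is unchanged.

We have just expressed the old coefficients as rational functions, over $\mathbb Q$, of the new ones. The coefficients of any other generic model on $G^+$ are the images of the new ones under a field isomorphism. Applying it to the old coefficients gives a generic model on $G$ with the required genetic values. ∎

### S.2. Proofs of Results 1 and 2

*Result 1.* Use generic coefficients, so that $\rho$ is a dimension. Let $U=\bigcup_{i\in J}A_i$. Since $U\setminus J$ is instrumented and $\rho(A_i)\le|A_i|-1$,

$$
\rho(U)-k\ \ge\ |U|-|J|-k\ =\ \sum_{i\in J}(|A_i|-k-1)\ \ge\ \sum_{i\in J}\{\rho(A_i)-k\}.
$$

The reverse inequality holds because $\langle U\rangle/\langle Z\rangle$ is the sum of the spaces $\langle A_i\rangle/\langle Z\rangle$. This proves the first condition of Definition 2.

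Now take any $k$ of the equations. Their $k\times k$ submatrix on the columns $Z$ has no zero entries. After each row is multiplied by a new indeterminate, its entries are algebraically independent, so it is invertible. These equations therefore express the genetic values of $Z$ through those of their other variables. This proves the second condition. ∎

*Result 2.* We use induction on the construction of the visible sets. Observed variables have the same genetic values in both models, and the claim is preserved by unions.

Suppose that $Z$ is exposed by sets $X_i$ for which the claim holds. Since the first model is faithful, the two conditions of Definition 2 are conditions (i) and (ii) of Lemma 2 for $F_i=\langle X_i\rangle$ and $W=\langle Z\rangle$. Each $F_i$ is spanned by genetic values of the second model. Lemma 2, applied in that model, gives the claim for $Z$.

In a resolved network, the lines $\langle\{h\}\rangle$ are distinct and contain the genetic value of no observed variable. Each must therefore contain the genetic value of a separate hidden phenotype of the second model. ∎

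### S.3. Proofs of Results 3 to 6

*Result 3.* Generic models are faithful, so (b) implies (a).

Assume (a). By Result 2, we may label and scale the hidden phenotypes so that the two models have the same genetic values. They then have the same relations, so $M'=SM$ for an invertible matrix $S$.

If $S_{vt}\ne0$, the relation $m'_v$ uses $t$ in the first model. Lemma 1 gives $\langle A_t\rangle\subseteq\langle A'_v\rangle$, and so $\bar A_t\subseteq\bar A'_v$. A nonzero term of $\det S$ thus provides a bijection $\sigma$ with $\bar A_t\subseteq\bar A'_{\sigma(t)}$ for all $t$. Exchanging the two models shows that $\sum_v|\bar A'_v|\le\sum_t|\bar A_t|$. All the inclusions are therefore equalities, which is (c).

Assume (c). Apply Lemma 3 repeatedly to each network until every family equals its closed family. This preserves distribution equivalence, the function $\rho$ and the closed families. Afterwards $A_t=A'_{\sigma(t)}$ for some bijection $\sigma$.

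Given a generic model on the first network, divide $m_t$ by its entry at $\sigma(t)$, and make it the equation of $\sigma(t)$. The genetic values do not change. The new coefficients are equally many and generate the same field, so they are generic. The same argument works in the other direction, which proves (b). ∎

*Result 4.* By faithfulness, (4.1) says that the genetic values of $\mathrm{pa}(t)$ are independent and that $\bar A_t=A_t$.

Suppose that this holds. Then $m_t$ is the only relation supported on $A_t$, up to scale. It is also a relation in any rival, where it uses some equation $m'_v$. Lemma 1, applied in the rival, gives $A'_v\subseteq\bar A_t=A_t$. So $m'_v$ is proportional to $m_t$.

Suppose instead that (4.1) fails for some $u$. Then there is a nonzero relation $w$ supported on $\mathrm{pa}(t)\cup\{u\}$, and $w_t=0$. Replace $m_t$ by $m_t+sw$, with $s\ne0$ small enough that $I-B$ stays invertible and no arrow disappears. The genetic values do not change.

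The network either stays the same or gains the arrow $u\to t$. In the second case $w_u\ne0$, so $u\in\bar A_t$, and $\rho$ is unchanged by Lemma 3. In both cases the new model is faithful, and is therefore a rival.

Its equation $m_t+sw$ is not proportional to $m_t$, because the two differ but have the same entry $1$ at $t$. Its other equations are the other rows of $M$, and these are not proportional to $m_t$ either. ∎

*Result 5(a).* By Result 4, a rival has the same $N$ equations up to scale. Let it solve $m_t$ for the phenotype $\sigma(t)\in A_t$. Then $\sigma$ is a permutation, and $\sigma(t)$ is a parent of $t$ unless $\sigma(t)=t$. The nontrivial cycles of $\sigma$ therefore trace disjoint directed cycles of the network, and the rival reverses them. Each coefficient along a reversed cycle is replaced by its reciprocal, and so is their product. ∎

*Result 5(b).* Let the true network have $e$ arrows, and let $K$ be the field generated over $\mathbb Q$ by the entries of $\Pi$. If $Z$ is exposed by $X_1,\dots,X_m$, then

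$$
\langle Z\rangle=\bigcap_j\sum_{i\ne j}\langle X_i\rangle .
$$

By induction, the span of each visible set has a basis with entries in $K$. So $g_h=s_h\tilde g_h$ for each hidden $h$, where $s_h$ is a scalar and $\tilde g_h\in K^p$.

By (4.1), $m_t$ is the unique relation on $A_t$ with entry $1$ at $t$. All $e$ coefficients therefore lie in the field generated by $K$ and the $r$ scalars $s_h$. Hence $K$ has transcendence degree at least $e-r$.

Now take any model with the same $\Pi$, having $e'$ arrows and $r'$ hidden phenotypes. For each hidden phenotype, mark the last arrow of a shortest path to it from the loci. Rescale the hidden phenotypes, in order of distance from the loci, so that the marked coefficients equal $1$. The other $e'-r'$ coefficients generate a field containing $K$. Thus $e'-r'\ge e-r$.

If equality holds, those coefficients are algebraically independent. Rescale the hidden phenotypes again, by $r'$ further algebraically independent numbers. These numbers can be recovered rationally from the marked coefficients, so the rescaled model is generic. The competing model is therefore faithful, and Result 2 gives $r'\ge r$. So the true model is a minimizer, and every minimizer is faithful with $r'=r$. ∎

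*Result 6.* The space $\langle\mathcal H\rangle$ has dimension $r$ and contains the genetic value of no observed variable. By Result 2, a rival has a set $\mathcal H'$ of exactly $r$ hidden phenotypes, whose genetic values form a basis of this space.

Assume the stated condition and put $X=A_t\cup\mathcal H$. Up to scale, $m_t$ is the only relation on $X$, and no variable outside $X$ has its genetic value in $\langle X\rangle$. The set $X'=(X\setminus\mathcal H)\cup\mathcal H'$ has the same two properties in the rival. Its relation $\ell$ is obtained by rewriting the hidden part of $m_t$ in the new basis. By Lemma 1, any equation of the rival used by $\ell$ is supported on $X'$, and so is proportional to $\ell$.

For necessity, take the rival constructed in the proof of Result 4. That construction did not use the assumption that the network is resolved. Since $\mathcal H$ is instrumented, a relation is determined by its entries on the observed variables. Hence no equation of this rival is proportional to $m_t$ on those variables. ∎

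### S.4. Proof of Result 7

*Step 2 adds only true phenotypes.* By induction, the known vectors are multiples of true genetic values. Lemma 2 with $m=3$ shows that an accepted line $W$ contains a true genetic value. It belongs to a variable that is not yet known, and hence to a hidden phenotype. In particular, there are at most $r$ additions.

*Step 2 adds all hidden phenotypes.* Suppose that $h$ is the first one, in the triad order, that is not yet known. For each of the three families $A_i$ of its triad, choose a minimal set $X_i\subseteq A_i\setminus\{h\}$ with $g_h\in\langle X_i\rangle$. These sets are disjoint and consist of known variables. Each has independent genetic values and contains at most $d$ phenotypes.

By Result 1, their spans are independent modulo $W=\langle\{h\}\rangle$, so any two meet exactly in $W$. A relation on $X_1\cup X_2$ is therefore a multiple of the difference between the two expansions of $g_h$. By minimality, this difference has full support. So $C=X_1\cup X_2$ is a listed circuit, and likewise $C'=X_1\cup X_3$.

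Since the network is resolved, $W$ contains no known genetic value. The pair $C,C'$ thus succeeds, and the algorithm cannot stop while $h$ is missing.

*Step 3 outputs the identified equations.* All variables are now known. Let $X$ be a circuit whose span contains no other genetic value. By Lemma 1, any equation $m_t$ used by its relation is supported on $X$. So $m_t$ is proportional to that relation, $X=A_t$, and (4.1) holds.

Conversely, if (4.1) holds, then $A_t$ is such a circuit and contains at most $d+1\le2d$ phenotypes. Result 4 now gives the claim.

*Running time.* Consider a circuit with phenotypes $P$ and loci $L$. The set $P$ is nonempty. Form the matrix of the genetic values of $P$, and delete the columns in $L$. Its left null vectors correspond to the relations on $P\cup L$, so its rank is $|P|-1$.

Some $|P|-1$ of its columns therefore determine the coefficients of the relation on $P$, up to scale. These in turn determine its coefficients on the loci. So we find every listed circuit by trying all sets $P$ with $|P|\le2d$, together with all sets of $|P|-1$ loci, and testing each candidate. There are $(N+p)^{O(d)}$ candidates and at most $r+1$ rounds, and each test takes polynomially many operations.

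*Consistency.* Carry out the linear algebra by elimination with a fixed pivoting rule. On input $\Pi$, the algorithm evaluates finitely many rational functions that are smooth near $\Pi$. It branches only on whether their values are zero.

The least squares estimate has error $O_p(n^{-1/2})$, and so does each of these values. With probability tending to one, the threshold $n^{-1/4}$ therefore reproduces every branch. On that event the output is the same smooth function, evaluated at the estimate. ∎

### S.5. Proof of Result 8

Put $\pi=\kappa/p\le1/2$. Fix a phenotype $s$ and a set $J$ of at most three other phenotypes. The number of loci that act on $s$ and on no member of $J$ is binomial, with mean at least $p\pi(1-\pi)^3\ge\kappa/8$. By the Chernoff bound, it is below $\kappa/16$ with probability at most

$$
\exp(-\kappa/64)\le\delta/(2N^4).
$$

There are at most $N^4$ pairs $(s,J)$, and $\kappa/16\ge3d+2$. So with probability at least $1-\delta/2$, all these counts are at least $3d+2$.

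Two given phenotypes share a locus with probability at most $p\pi^2$. Since $3rp\pi^2\le\delta/2$, with probability at least $1-\delta/2$ the three families chosen for each hidden phenotype $h$ still meet pairwise only in $h$.

Assume that both events occur. Let $J$ contain at most three phenotypes. Consider a set consisting of loci that act on members of $J$, at most one further locus, and at most $3d+1$ phenotypes outside $J$. We can assign to these phenotypes, one at a time, distinct parent loci that lie outside the set. The set is therefore instrumented.

Taking $J=\{t\}$ gives (4.1). Taking $J$ to be the three phenotypes whose families were chosen for $h$ shows that they form a triad. Taking $J=\varnothing$ shows that $\{h,u\}$ is instrumented for every $u\ne h$. By Result 1, the network is resolved. ∎
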